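# When Is Adapting to a d-Separator Free? Thresholds for Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal bandit with $K$ actions and $M$ post-action contexts, regret $\sqrt{MT}$ is possible when the context d-separates the action from the reward. A policy that keeps this rate must pay $K\sqrt{T/M}$, rather than $\sqrt{KT}$, in some other environment. The best known gap-free guarantee charges this price to every environment without d-separation.

We give a policy that attains this worst-case trade-off up to constants and avoids the price under an explicit condition on the environment. Its regret is $O(\sqrt{KT})$ whenever the action explains at least $\tilde\Theta(T^{-1/2})$ reward variance beyond the context. Its expected regret is $\tilde O(\sqrt{KT})$ on any environment whose conditional means are randomly perturbed by at least $\tilde\Theta(M^{-1/4}\sqrt{K/T})$. Both thresholds are optimal up to logarithms: below them, the whole worst-case price is unavoidable.

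## 1. Motivation

An experimenter who suspects that an observed variable mediates all her interventions would like to use it without depending on it. Ideally she would have *strict adaptation*: the optimal causal rate when she is right, and the classical bandit rate when she is wrong.

**Has this not been ruled out?** Bilodeau, Wang and Roy [2] proved that strict adaptation fails over the class of all environments. Liu, Attias and Roy [14] then found the optimal trade-off up to logarithms. Their hard instances hide a direct effect in a single action, while every other action obeys the causal model exactly.

This leaves two questions. Which environments must pay for adaptation? How small a departure from the hard instances removes the cost?

## 2. What is the setting?

There are $K\ge2$ actions $\mathcal A$, $M$ contexts $\mathcal Z$, and a known horizon $T$. An **environment** $\nu$ assigns to each action a distribution $\nu_a$ on $\mathcal Z\times[0,1]$. In round $t$, a possibly randomized **policy** picks $A_t$ and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. The marginals $q_a=\nu_a(Z)$ are known. Write

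$$m(a,z)=\mathbb E_{\nu_a}[Y\mid Z=z],\qquad \mu_a=\mathbb E_{\nu_a}Y,\qquad \Delta_a=\max_{a'}\mu_{a'}-\mu_a .$$

The **regret** of a policy $\pi$ is $R_{\nu,\pi}=\mathbb E\sum_{t\le T}\Delta_{A_t}$.

Following [2], $\nu$ is **conditionally benign** (benign, for short) if the law of $Y$ given $Z$ does not depend on the action. This holds when $Z$ d-separates the action from the reward.

We fix a *budget* $B\in[\sqrt{MT},T]$ for the regret in benign environments, and set $L=\lceil\log_2(2KT)\rceil$. A *scale* is a number in $\{1,\frac12,\frac14,\dots\}$. The letters $C$ and $c$ denote positive universal constants.

## 3. What is new?

### Overview of Results

Take $B=\sqrt{MT}$ and $M\le K$, and let $D$ be the reward variance explained by a uniformly random action beyond the context. Our policy is called TEA.

| Environment | HAC-UCB [2] ($K,M$ fixed) | Dynamic balancing [14] | TEA |
|---|---|---|---|
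| Benign | $\tilde O(\sqrt{T})$ | $\tilde O(\sqrt{MT})$ | $O(\sqrt{MT})$ |
| Arbitrary | $\tilde O(T^{3/4})$ | $\tilde O(K\sqrt{T/M})$ | $O(K\sqrt{T/M})$ |
| $D\ge L^5/\sqrt T$ | $\tilde O(T^{3/4})$ | $\tilde O(K\sqrt{T/M})$ | $O(\sqrt{KT})$ |
| Arbitrary, then perturbed by $\tilde\Theta(M^{-1/4}\sqrt{K/T})$ | $\tilde O(T^{3/4})$ | $\tilde O(K\sqrt{T/M})$ | $\tilde O(\sqrt{KT})$ |

The last two rows gain a factor $\sqrt{K/M}$, up to logarithms. They follow from one bound that holds for every environment (Theorem 3), and their thresholds are matched by lower bounds (Theorem 2). The perturbation in the last row is small: it moves each action's cumulative reward by only $\tilde O(M^{-1/4}\sqrt{KT})$.

## 4. Which property do we adapt to?

### Existing Results

MOSS has regret at most $49\sqrt{KT}$ in every environment [1]. In benign environments C-UCB achieves $\tilde O(\sqrt{MT})$ [15, 2], and Drazkowski, Lee, Orabona and Seldin [7] recently obtained $O(\sqrt{\min\{K,M\}T})$ using Tsallis entropy.

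The main theorem of [2] is the HAC-UCB column above. The state of the art for adaptation is [14]. For $B\le\sqrt{KT}$, it gives benign regret $\tilde O(B)$ together with worst-case regret $\tilde O(KT/B)$. It also shows that the product of the two regrets is $\Omega(KT)$ unless the second is linear.

The closest earlier idea is due to Ghosh, Chowdhury and Gopalan [9]. They test a linear model on a few arms and fall back to UCB, assuming a large deviation that almost every such choice of arms reveals. We allow sparse deviations and determine the smallest usable size. Conditional independence tests also appear in the causal bandit algorithm of [5]. Our two classes of environments are modelled on strong faithfulness [17] and smoothed analysis [16].

### The Exposure Property

For a nonempty $S\subseteq\mathcal A$, let

$$Q(S)=\min_{\theta\in\mathbb R^{\mathcal Z}}\sum_{a\in S}\sum_z q_a(z)\big(m(a,z)-\theta(z)\big)^2,\qquad D(S)=\frac{Q(S)}{|S|}\in[0,1].$$

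Thus $D(S)$ is the variance of $Y$ explained by $A$ beyond $Z$ when $A$ is uniform on $S$. The function $Q$ is nondecreasing in $S$ and vanishes in benign environments. Also let

$$\mathcal A(\varepsilon)=\{a:\Delta_a\le\varepsilon\},\qquad \Gamma(\varepsilon)=\sum_a\frac1{\max\{\Delta_a,\varepsilon\}} .$$

Up to a logarithm, $\Gamma(\varepsilon)$ bounds the regret of finding $\mathcal A(\varepsilon)$ without using the contexts.

**Definition.** The *critical scale* $\varepsilon^*=\varepsilon^*(\nu)$ is the largest scale with $\Gamma(\varepsilon^*)>B/L$. The environment is **exposed** if some scale $\varepsilon\ge\varepsilon^*$ satisfies

$$\frac{Q(\mathcal A(\varepsilon))}{|\mathcal A(2\varepsilon)|}\ \ge\ \frac{L^5\sqrt M\,\varepsilon}{B}. \tag{1}$$

Since $1/\varepsilon\le\Gamma(\varepsilon)\le K/\varepsilon$ and $B/L\le T/2$, we have $1/T\le\varepsilon^*<KL/B$. The right side of (1) shrinks with $\varepsilon$ because experiments on near-optimal actions cost little regret.

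**Definition.** An environment is **$\gamma$-faithful** if $D(\mathcal A)\ge\gamma$.

A **$\sigma$-smoothed** environment is a random environment with fixed marginals and conditional means $m(a,z)=m^\circ(a,z)+\xi(a,z)$. The centres $m^\circ(a,z)\in[\sigma/2,1-\sigma/2]$ are arbitrary. The $\xi(a,z)$ are independent, uniform on $[-\sigma/2,\sigma/2]$, and drawn once before play. Rewards may have any laws on $[0,1]$ with these conditional means.

## 5. What limits adaptation?

### Lower Bounds with Widespread Direct Effects

Our first result shows that the price of adaptation can persist when *every* action has a direct effect. It allows any profile of gaps.

**Theorem 1.** *Let $M\ge3$ and $\mathcal A=\{0,\dots,K-1\}$. Let $g_1,\dots,g_{K-1}\in(0,\frac1{16}]$ and put $g_0=\varepsilon=\min_{a\ge1}g_a$. Suppose that*

$$\sum_{a\ge1}\frac1{g_a}\ge8000B,\qquad \varepsilon T\ge32B,\qquad 0\le\sigma_a\le\min\Big\{g_a,\ \frac{M^{1/4}}{25}\sqrt{\frac{g_a}{B}}\Big\}\quad\text{for all }a\in\mathcal A .$$

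*Then there are marginals $q$ and a benign environment $\nu^\circ$, in which action $0$ is optimal and action $a\ge1$ has gap $g_a$, with the following property.*

*For $j\ge1$, form a random environment from $\nu^\circ$ by raising the conditional means of action $j$ by $g_j+\varepsilon+\sigma_j$, and adding independent uniform noise on $[-\sigma_a/2,\sigma_a/2]$ to every $m(a,z)$. If a policy has regret at most $B$ on all benign environments with marginals $q$, then for some $j$,*

$$\mathbb P\Big(\sum_{t\le T}\Delta_{A_t}\ge\frac{\varepsilon T}4\Big)\ge\frac12 ,$$

*where the probability is over the noise and the play.*

The first hypothesis mirrors the definition of $\varepsilon^*$, and the bound $\sigma_a^2\lesssim\sqrt M g_a/B$ mirrors (1).

**Theorem 2.** *Let $M\ge3$ and $\max\{K,\sqrt{MT}\}\le B\le c\sqrt{KT}$. For each statement below there are marginals $q$ such that it holds for every policy with regret at most $B$ on all benign environments with marginals $q$.*

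1. *If $\gamma\le c\sqrt M/B$, some $\gamma$-faithful environment with marginals $q$ has regret at least $cKT/B$.*
2. *If $\sigma\le cM^{1/4}\sqrt K/B$, some $\sigma$-smoothed environment with marginals $q$ has expected regret at least $cKT/B$.*

This range of $B$ is, up to constants, the one in which $KT/B$ lies between $\sqrt{KT}$ and $T$.

## 6. Can those limits be reached?

### Upper Bounds for TEA

The policy TEA (Test, Eliminate, Anchor) takes as input the budget $B$ and an arbitrary *fallback policy* $\pi$.

**Theorem 3 (main result).** *For all $\mathcal A,\mathcal Z,q,T$, all $B\in[\sqrt{MT},T]$ and all $\pi$, the following hold simultaneously.*

1. *If $\nu$ is benign, then $R_{\nu,\mathrm{TEA}}\le CB$.*
2. *For every $\nu$,*
$$R_{\nu,\mathrm{TEA}}\le R_{\nu,\pi}+CB+2T\min\{\varepsilon^*(\nu),\,K/B\}.$$
3. *If $\nu$ is exposed, then $R_{\nu,\mathrm{TEA}}\le R_{\nu,\pi}+CB$.*

**Theorem 4.** *The same policy, which is told neither $\gamma$ nor $\sigma$, satisfies the following.*

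1. *If $\nu$ is $\gamma$-faithful with $\gamma\ge L^5\sqrt M/B$, then $R_{\nu,\mathrm{TEA}}\le R_{\nu,\pi}+CB$.*
2. *If $\nu$ is $\sigma$-smoothed with $\sigma\ge120L^{7/2}M^{1/4}\sqrt K/B$, then*
$$\mathbb E R_{\nu,\mathrm{TEA}}\le\mathbb E R_{\nu,\pi}+C\big(B+L^5MT/B\big).$$

Taking $B=\sqrt{MT}$ and $\pi=$ MOSS gives the table in Section 3.

## 7. How does the policy work?

### 7.1 Test, Eliminate, Anchor

Like HAC-UCB, TEA switches to a non-causal policy when a test rejects. Unlike HAC-UCB, it begins by ignoring the causal model and running action elimination [8]. The surviving actions are near-optimal in every environment, so increasingly precise tests on them remain affordable. The causal model is used to choose actions only after elimination has spent the budget.

Set $S_0=\mathcal A$. In phase $j=0,1,\dots$, put $\varepsilon_j=2^{-j}$ and $\gamma_j=L^5\sqrt M\varepsilon_j/B$, and do the following, stopping at round $T$.

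1. **Test.** If $\gamma_j\le1$, run $\mathrm{Test}(S_j,\gamma_j)$. If it rejects, run a fresh copy of $\pi$ for all remaining rounds.
2. **Check the budget.** If $\sum_{i\le j}|S_i|/\varepsilon_i>4B/L$, pick any $\hat a\in S_j$ and run $\mathrm{Anchor}(\hat a)$ for all remaining rounds.
3. **Eliminate.** Play each action of $S_j$ exactly $64L4^j$ times. Let $S_{j+1}$ contain those whose average reward in this step is within $3\varepsilon_j/4$ of the best.

We now define and analyse the two subroutines.

### 7.2 Testing for Direct Effects

We need to detect $D(S)\ge\gamma$ in $\tilde O(\sqrt M/\gamma)$ rounds, for arbitrary marginals and with no polynomial dependence on $|S|$. We use an $\ell_2$ statistic in the spirit of [3], and the multi-scale sampling used to test collections of distributions [13, 6]. The additional difficulty here is that different actions may rarely produce the same context. We handle this by pooling actions into random lists of random length.

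Fix $S$. For a list $G=(a_1,\dots,a_k)$ of elements of $S$, with repeats allowed, let

$$w_G(z)=\frac1k\sum_iq_{a_i}(z),\qquad \theta_G(z)=\frac{\sum_iq_{a_i}(z)m(a_i,z)}{k\,w_G(z)} .$$

These are the context law and the conditional mean reward when a uniformly random entry of $G$ is played. Write $w,\theta$ for the list containing each element of $S$ once. This $\theta$ attains the minimum in $Q(S)$. With $v=\min\{w_G,w\}$, define

$$H(G)=\sum_{z:\,v(z)>0}v(z)\big(\theta_G(z)-\theta(z)\big)^2\in[0,1].$$

If $Q(S)=0$, then $H(G)=0$ for every $G$. A *random list* has length uniform on $\{1,2,4,\dots,2^{L-1}\}$ and independent entries uniform on $S$.

**Lemma 5.** *A random list satisfies $\mathbb EH(G)\ge D(S)/(98L)$.*

*Proof.* Fix $z$ with $w(z)>0$. For $a$ uniform on $S$, put $r=q_a(z)/w(z)$ and $\delta=m(a,z)-\theta(z)$. Then $\mathbb Er=1$ and $r\le|S|\le2^L$. The contribution of $z$ to $D(S)$ is $w(z)\mathbb E[r\delta^2]$.

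Fix the length $k$, and let $(r_i,\delta_i)$ be the values for the $i$th entry. Put

$$\rho=\frac1k\sum_ir_i,\qquad V_i=\frac{r_i\delta_i}{k},\qquad V=\sum_iV_i .$$

The contribution of $z$ to $H(G)$ is $w(z)h_k$, where $h_k=\min\{\rho,1\}V^2/\rho^2$ (and $h_k=0$ if $\rho=0$). For $k=1$,

$$\mathbb Eh_1=\mathbb E[\min\{r,1\}\delta^2]\ge\tfrac12\mathbb E[r\delta^2\mathbf 1\{r\le2\}].$$

Now let $k\ge2$. By Markov's inequality and a union bound, all $r_i$ are at most $2k$ with probability at least $1/2$. Let $\mathbb E'$ denote expectation given this event. The entries remain i.i.d., and $\mathbb E'r_1\le1$. The quantity

$$\mathbb E'V^2=k\,\mathbb E'V_1^2+k(k-1)(\mathbb E'V_1)^2$$

is at least $k\,\mathbb E'V_1^2$ and at least $\mathbb E'(V-V_1)^2$. By symmetry and independence,

$$\mathbb E'[\rho V^2]=\mathbb E'[r_1V^2]\le2\mathbb E'[r_1V_1^2]+2\,\mathbb E'r_1\;\mathbb E'(V-V_1)^2\le6\,\mathbb E'V^2 .$$

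We have $h_k\ge V^2/(1+\rho)^2$. Jensen's inequality for $x\mapsto(1+x)^{-2}$, under the measure reweighted by $V^2$, therefore gives $\mathbb E'h_k\ge\mathbb E'V^2/49$. Hence

$$\mathbb Eh_k\ge\frac{\mathbb E'[r_1^2\delta_1^2]}{98k}\ge\frac1{98}\mathbb E[r\delta^2\mathbf 1\{k<r\le2k\}].$$

These ranges of $r$ cover $[0,2^L]$. Average over the $L$ lengths and sum over $z$. ∎

**Lemma 6.** *Given a list $G$ and $u\in(0,1]$, there is a comparison using at most $CL\sqrt M/u$ plays in $S$ that raises a flag with probability at most $e^{-3L}$ if $H(G)=0$, and with probability at least $1-e^{-3L}$ if $H(G)\ge u$.*

*Proof.* Play a uniform entry of $G$ to get $(Z,Y)$, and a uniform element of $S$ to get $(Z',Y')$. Using the known marginals, form

$$X=\frac{Y\sqrt{v(Z)}}{w_G(Z)}e_Z-\frac{Y'\sqrt{v(Z')}}{w(Z')}e_{Z'}\in\mathbb R^{\mathcal Z}.$$

Its mean $\bar x$ satisfies $\|\bar x\|^2=H:=H(G)$. The two terms are independent, and each has a diagonal second-moment matrix with entries at most $1$. So the covariance $\Sigma$ of $X$ satisfies $\Sigma\preceq2I$.

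Let $U$ be the inner product of two independent averages, each of $n=\lceil128\sqrt M/u\rceil$ copies of $X$. Then $\mathbb EU=H$ and

$$\operatorname{Var}U=\frac{\operatorname{tr}\Sigma^2}{n^2}+\frac{2\bar x^\top\Sigma\bar x}{n}\le\frac{4M}{n^2}+\frac{4H}n .$$

Chebyshev's inequality gives $\mathbb P(U>u/2)\le1/4$ if $H=0$, and $\mathbb P(U\le u/2)\le1/4$ if $H\ge u$. Compute $24L$ independent copies of $U$, and flag if at least half exceed $u/2$. Hoeffding's inequality bounds either error by $e^{-3L}$. ∎

**The subroutine $\mathrm{Test}(S,\gamma)$.** Put $h=\gamma/(98L)$, and let $u_0$ be the largest scale at most $h/2$. For each scale $u\ge u_0$, draw $\lceil2Lu/h\rceil$ independent random lists. Run the comparison for each list with its value of $u$. Reject at the first flag, and accept if there is none.

**Lemma 7.** *Let $T^{-2}\le\gamma\le1$. The test makes at most $CL^4\sqrt M/\gamma$ plays, all in $S$. If $Q(S)=0$, it rejects within $T$ rounds with probability at most $1/(LT)$. If $D(S)\ge\gamma$, it accepts with probability at most $1/T$.*

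*Proof.* There are $O(L)$ scales, each exceeding $h/4$. Scale $u$ has at most $6Lu/h$ lists, so it uses $O(L^2\sqrt M/h)$ plays. This proves the count.

At most $T$ comparisons start within $T$ rounds. If $Q(S)=0$, the rejection probability is thus at most $Te^{-3L}\le1/(LT)$.

Suppose $D(S)\ge\gamma$. For every $x\in[0,1]$, summing over scales gives $\sum_{u\ge u_0}u\mathbf 1\{x\ge u\}\ge x-u_0$. By Lemma 5,

$$\sum_{u\ge u_0}u\,\mathbb P(H(G)\ge u)\ge h-u_0\ge h/2 .$$

So the probability that no list has $H(G)$ at least its own $u$ is at most $e^{-L}$. If some list does, the test accepts with probability at most $e^{-3L}$. The sum is at most $1/T$. ∎

### 7.3 Anchoring

This subroutine uses Tsallis-entropy regularization [1, 7], with a handicap on some actions in the spirit of [10, 4].

Let $\mathcal A'=\mathcal A$ if $K\le B$, and $\mathcal A'=\{\hat a\}$ otherwise. Discard contexts that no action can produce. The set of *signals* is the disjoint union $\mathcal Z\sqcup\mathcal A'$. There are two kinds of options:

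- The *shared* option for $a\in\mathcal A$ plays $a$ and emits the signal $Z_t$. Its signal law is $q_a$.
- The *private* option for $a\in\mathcal A'$ plays $a$ and emits the signal $a$. Its signal law is $e_a$.

Let $\mathcal X$ be the convex hull of these laws. Set $b_i=K/B\le1$ for $i\in\mathcal A'\setminus\{\hat a\}$, and $b_i=0$ for all other signals. Define

$$\psi(x)=-2\sqrt T\sum_i\sqrt{x_i}+T\langle b,x\rangle .$$

In its $t$th round, $\mathrm{Anchor}(\hat a)$ computes the minimizer $x_t\in\mathcal X$ of $\psi(x)+\langle x,\sum_{s<t}\ell_s\rangle$. All coordinates of $x_t$ are positive, because the square root has infinite slope at zero. It draws an option from a mixture with signal law $x_t$, observes the signal $I_t$, and sets

$$\ell_t=\frac{1-Y_t+b_{I_t}}{x_{t,I_t}}\,e_{I_t}.$$

**Lemma 8.** *Over any $n\le T$ rounds, $\mathrm{Anchor}(\hat a)$ has regret at most $14B$ in benign environments, and at most $14B+\min\{T\Delta_{\hat a},\,2KT/B\}$ in all environments.*

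*Proof.* For every $x\in\mathcal X$, the follow-the-regularized-leader inequality [11, Theorem 28.5] states that

$$\sum_{t\le n}\langle x_t-x,\ell_t\rangle\le\psi(x)-\psi(x_1)+\sum_{t\le n}\big[\langle x_t-x_{t+1},\ell_t\rangle-\mathrm{Br}(x_{t+1},x_t)\big],$$

where $\mathrm{Br}(y,x)=\sqrt T\sum_i(\sqrt{y_i}-\sqrt{x_i})^2/\sqrt{x_i}$ is the Bregman divergence of $\psi$.

Use $\ell_t\ge0$ and $x_i-y_i\le2\sqrt{x_i}(\sqrt{x_i}-\sqrt{y_i})$, and maximize the resulting quadratic. This bounds each bracket by $T^{-1/2}\sum_ix_{t,i}^{3/2}\ell_{t,i}^2$, whose conditional mean is at most $4T^{-1/2}\sum_i\sqrt{x_{t,i}}$.

For $\lambda>0$, let $\Psi(\lambda)$ be the maximum of $\lambda\sqrt T\sum_i\sqrt{x_i}-T\langle b,x\rangle$ over probability vectors $x$. The at most $M+1$ coordinates with $b_i=0$ contribute at most $\lambda\sqrt{2MT}$. Each other coordinate contributes at most $\lambda^2B/(4K)$. So $0\le\Psi(\lambda)\le(\sqrt2\lambda+\lambda^2/4)B$.

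Since $\mathbb E\langle x_t,\ell_t\rangle=\mathbb E[1-\mu_{A_t}+\langle b,x_t\rangle]$, we obtain

$$\mathbb E\sum_{t\le n}\big(1-\mu_{A_t}-\langle x,\ell_t\rangle\big)\le T\langle b,x\rangle+\Psi(2)+\Psi(4)\le T\langle b,x\rangle+14B .$$

In a benign environment, $\mathbb E\langle q_a,\ell_t\rangle=1-\mu_a$. Taking $x=q_a$ for an optimal $a$ proves the first claim.

In any environment, $\mathbb E\langle e_a,\ell_t\rangle=1-\mu_a+b_a$ for $a\in\mathcal A'$. So the regret is at most $14B+T\Delta_a+2Tb_a$. Take $a=\hat a$ and, if $K\le B$, also an optimal action. If $K>B$, the bound $2KT/B$ is trivial. ∎

### 7.4 Proof of Theorem 3

Every phase that is reached has $2^j\le T$. So there are at most $L$ phases, and $\gamma_j\ge T^{-2}$.

Let $\mathcal E$ be the event that, in each completed elimination step $j$, all averages are within $\varepsilon_j/8$ of their means. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2KLe^{-2L}\le1/T$. On $\mathcal E$, every phase satisfies

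$$\mathcal A(\varepsilon_j)\subseteq S_j\subseteq\mathcal A(2\varepsilon_j). \tag{2}$$

This is clear for $j=0$. If it holds for $j$, then $S_j$ contains an optimal action, so empirical and true gaps differ by at most $\varepsilon_j/4$. Actions with gap at most $\varepsilon_j/2$ therefore survive, and those with gap above $\varepsilon_j$ do not.

We bound the regret of the four kinds of rounds. In each case, an event of probability $1/T$ adds at most $1\le B$.

**Elimination.** On $\mathcal E$, these rounds cost at most $128L\sum_j|S_j|/\varepsilon_j\le512B$, where the sum is over phases that pass the budget check.

**Tests.** On $\mathcal E$, the test in phase $j$ costs at most $2\varepsilon_j\cdot CL^4\sqrt M/\gamma_j=2CB/L$. All tests together cost $O(B)$.

**Fallback.** Gaps are nonnegative, so a fresh copy of $\pi$ run for at most $T$ rounds has regret at most $R_{\nu,\pi}$. If $\nu$ is benign, Lemma 7 shows that it is started with probability at most $1/T$.

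**Anchor.** Apply Lemma 8 conditionally on the history when Anchor starts. In a benign environment the cost is at most $14B$, which proves part 1.

For general $\nu$, suppose that $\mathcal E$ holds and Anchor starts in phase $j$. By (2), an action $a$ lies in $S_i$ with $i\le j$ only if $\varepsilon_i\ge\frac12\max\{\Delta_a,\varepsilon_j\}$. Summing a geometric series for each action gives

$$\frac{4B}L<\sum_{i\le j}\frac{|S_i|}{\varepsilon_i}\le4\,\Gamma(\varepsilon_j).$$

Hence $\varepsilon_j\le\varepsilon^*$ and $\Delta_{\hat a}\le2\varepsilon^*$. Lemma 8 now proves part 2.

Finally, suppose that (1) holds at a scale $\varepsilon_i\ge\varepsilon^*$. By monotonicity of $Q$, any $S_i$ satisfying (2) has $D(S_i)\ge\gamma_i$. In particular $\gamma_i\le1$, so the test of phase $i$ is not skipped. On $\mathcal E$, Anchor can start only in a phase $j\ge i$, and hence only after this test accepts. The set $S_i$ is fixed before the test begins, so by Lemma 7 this has probability at most $1/T$. This proves part 3. ∎

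### 7.5 Proof of Theorem 4

Part 1 is the case $\varepsilon=1$ of (1). For part 2, we first show that noise creates direct effects on any large fixed set of actions.

**Lemma 9.** *Let $|F|\ge2500M$. If the $m(a,z)$ with $a\in F$ are independent and uniform on intervals of length $s$, then*

$$\mathbb P\big(Q(F)<s^2|F|/100\big)\le4e^{-|F|/400}.$$

*Proof.* Put $n_z=\sum_{a\in F}q_a(z)$. As a function of $m$, $Q(F)$ is a positive semidefinite quadratic form with trace

$$\sum_{z:\,n_z>0}\Big(n_z-\frac{\sum_{a\in F}q_a(z)^2}{n_z}\Big)\ge|F|-M .$$

So $\mathbb EQ(F)\ge s^2(|F|-M)/12$. Also $Q(F)\le\|m\|^2$, so the seminorm $f=\sqrt{Q(F)}$ is convex and $1$-Lipschitz.

For such a function of independent variables with ranges of length $s$, Talagrand's inequality [12, Corollary 4.10] gives $\mathbb P(|f-\operatorname{med}f|\ge xs)\le4e^{-x^2/4}$. Integrating gives $\mathbb E(f-\operatorname{med}f)^2\le16s^2$. Therefore

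$$\operatorname{med}f\ge s\sqrt{(|F|-M)/12}-4s\ge s\sqrt{|F|}/5 .$$

Take $x=\sqrt{|F|}/10$. ∎

The sets $\mathcal A(\varepsilon)$ depend on the noise, so we reveal the noise in two stages. For each scale $\eta\ge1/T$, set $s=\sigma/\lceil2\sigma/\eta\rceil$. Then

$$\min\{\sigma,\eta\}/3\le s\le\eta/2 .$$

Cut the range of each $m(a,z)$ into intervals of length $s$, and round $m(a,z)$ to the midpoint of its interval. Rounding changes each gap by at most $s$. So the set $F_\eta$ of actions with rounded gap at most $3\eta/2$ satisfies $\mathcal A(\eta)\subseteq F_\eta\subseteq\mathcal A(2\eta)$.

Given the rounded values, $F_\eta$ is fixed and Lemma 9 applies. Take a union bound over at most $L$ scales. With probability at least $1-1/T$, every scale $\eta\ge1/T$ satisfies

$$|\mathcal A(\eta)|\ge2500ML\quad\Longrightarrow\quad Q(\mathcal A(2\eta))\ge\frac{\min\{\sigma,\eta\}^2}{900}\,|\mathcal A(\eta)|. \tag{3}$$

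Assume (3), and suppose that $\varepsilon^*\ge7200L^5M/B$. We show that $\nu$ is exposed. Let $\eta$ maximize $|\mathcal A(\eta)|/\eta$ over scales $\eta\ge\varepsilon^*$. Rounding each $\max\{\Delta_a,\varepsilon^*\}$ up to a scale gives

$$\frac BL<\Gamma(\varepsilon^*)\le\sum_{\text{scales }\varepsilon\ge\varepsilon^*}\frac{2|\mathcal A(\varepsilon)|}{\varepsilon}\le\frac{2L|\mathcal A(\eta)|}{\eta}.$$

Hence $\eta<2KL^2/B$ and $|\mathcal A(\eta)|>3600L^3M$, so (3) applies. Moreover, both $\sigma^2$ and $\eta^2$ are at least $7200L^5\sqrt M\eta/B$. The first follows from the hypothesis on $\sigma$, and the second from $\eta\ge\varepsilon^*$.

Let $\varepsilon=\min\{1,2\eta\}$. Gaps are at most $1$, so $\mathcal A(\varepsilon)=\mathcal A(2\eta)$ and $\mathcal A(2\varepsilon)=\mathcal A(\min\{1,4\eta\})$. The choice of $\eta$ gives $|\mathcal A(2\varepsilon)|\le4|\mathcal A(\eta)|$. Therefore

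$$\frac{Q(\mathcal A(\varepsilon))}{|\mathcal A(2\varepsilon)|}\ge\frac{\min\{\sigma,\eta\}^2}{3600}\ge\frac{2L^5\sqrt M\eta}{B}\ge\frac{L^5\sqrt M\varepsilon}B .$$

So with probability at least $1-1/T$, either $\nu$ is exposed or $\varepsilon^*<7200L^5M/B$. Parts 2 and 3 of Theorem 3 finish the proof. ∎

## 8. What becomes of the Pareto frontier?

### Two Thresholds

Consider the range of Theorem 2, and policies with benign regret $O(B)$. In the worst case over marginals, Theorems 2–4 give the following best achievable regret.

| Class | Threshold | A constant factor below it | A polylogarithmic factor above it |
|---|---|---|---|
| $\gamma$-faithful | $\gamma=\sqrt M/B$ | $\Theta(KT/B)$ | $O(\sqrt{KT})$ |
| $\sigma$-smoothed | $\sigma=M^{1/4}\sqrt K/B$ | $\Theta(KT/B)$ | $O(\sqrt{KT}+L^5\sqrt{MT})$ |

The trade-off of [14] thus keeps its full size up to each threshold, and disappears within a polylogarithmic window.

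### Proof of Theorem 1

Raising one rarely played action is the device of [2, 14]. The new part is Step 2, which shows that an adaptive learner also fails to notice the direct effects of all the other actions.

**Construction.** Split $\mathcal Z$ into a point $z_0$ and two sets $\mathcal Z_+,\mathcal Z_-$, each of size at least $\lfloor(M-1)/2\rfloor\ge M/4$. Action $0$ always produces $z_0$. Action $a\ge1$ spreads mass $16g_a$ uniformly on $\mathcal Z_-$ and the rest uniformly on $\mathcal Z_+$. Hence $q_a(z)\le4/M$ for $a\ge1$.

Rewards are Bernoulli. In $\nu^\circ$, their conditional mean $\theta^\circ(z)$ is $7/16$ on $\mathcal Z_-$ and $1/2$ elsewhere. This gives the stated gaps. All conditional means below lie in $[\frac14,\frac34]$, where the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le6(x-y)^2$.

Let $\xi(a,z)$ be the noise. We compare three laws:

- Under $P^\circ$, only $\xi(0,z_0)$ is applied.
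- Under $P$, all the noise is applied.
- Under $P_j$, all the noise is applied and action $j$ is raised.

Put $c_t=g_{A_t}\mathbf 1\{A_t\ne0\}$ and $W_t=\sum_{s\le t}c_s$. Let $\tau$ be the first $t$ with $W_t>16B$, or $T$ if there is none. Then $W_\tau\le17B$. The event $E=\{W_T\le16B\}$ is determined by the history up to $\tau$. All divergences below refer to this stopped history.

**Step 1: $P^\circ(E)\ge7/8$.** Only action $0$ produces $z_0$, so $P^\circ$ is a mixture of benign environments. In each of them, action $a\ge1$ has gap at least $g_a-\varepsilon/2\ge g_a/2$. Hence $\mathbb E_{P^\circ}W_T\le2B$, and Markov's inequality applies.

**Step 2: $P(E)\ge3/4$.** Include $\xi(0,z_0)$ and the policy's random seed in the history at time $0$. They have the same law under $P$ and $P^\circ$, and $A_t$ is now predictable.

Under $P$, the posterior of $(\xi(a,z))_{a\ge1,z}$ is a product measure. Let $\hat\xi_t(a,z)$ be the posterior mean after round $t$, and define

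$$\Phi_t=\sum_{a\ge1}\frac1{g_a}\sum_z\hat\xi_t(a,z)^2 .$$

Each $\hat\xi_t(a,z)$ is a martingale started at $0$, so $\Phi_t$ is a submartingale.

Given the past, $A_t=a\ge1$ and $Z_t=z$, the reward is Bernoulli with mean $p=\theta^\circ(z)+\hat\xi_{t-1}(a,z)$. The chain rule and $q_a(z)\le4/M$ give

$$\mathrm{KL}(P\|P^\circ)\le\frac{24}M\,\mathbb E_P\sum_{t\le\tau}c_t\Phi_{t-1}\le\frac{24}M\,\mathbb E_P[W_\tau\Phi_\tau]\le\frac{408B}M\,\mathbb E_P\Phi_\tau .$$

The middle inequality is optional sampling, since $c_t\mathbf 1\{t\le\tau\}$ is predictable.

In such a round, only $\hat\xi(a,z)$ changes. Let $\beta\le\sigma_a^2/4$ be the posterior variance of $\xi(a,z)$. By Bayes' rule, the change is $\beta/p$ if $Y_t=1$ and $-\beta/(1-p)$ otherwise. Its second moment is $\beta^2/(p(1-p))\le\sigma_a^4$. Since $\sigma_a^4\le Mg_a^2/(25^4B^2)$,

$$\mathbb E_P\Phi_\tau\le\frac{M}{25^4B^2}\,\mathbb E_PW_\tau\le\frac{17M}{25^4B}.$$

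So $\mathrm{KL}(P\|P^\circ)\le408\cdot17/25^4<1/32$. Pinsker's inequality gives $P(E)\ge7/8-1/8$.

**Step 3: $P_j(E)\ge1/2$ for some $j$.** Let $N_j$ count the plays of $j$ up to time $\tau$. Then

$$\sum_{j\ge1}\frac1{g_j}\cdot g_j^2\,\mathbb E_PN_j=\mathbb E_PW_\tau\le17B ,$$

so some $j$ has $g_j^2\,\mathbb E_PN_j\le17/8000$. Action $j$ is raised by at most $3g_j$. Conditioning on $\xi$, and using convexity of KL and the chain rule,

$$\mathrm{KL}(P\|P_j)\le54g_j^2\,\mathbb E_PN_j<1/8 .$$

Pinsker's inequality gives $P_j(E)\ge3/4-1/4$.

**Conclusion.** Under $P_j$, action $j$ has mean at least $\frac12+\varepsilon$, and all others have mean at most $\frac12+\frac\varepsilon2$. On $E$, action $j$ is played at most $16B/\varepsilon\le T/2$ times. Hence $\sum_t\Delta_{A_t}\ge\varepsilon T/4$ on $E$. ∎

### Proof of Theorem 2

The hypotheses imply $M\le c^2K$. In both parts we choose $\varepsilon$ between $K/(24000B)$ and $K/(8000B)$. So $\varepsilon\le1/16$, and $\varepsilon T\ge32B$ when $c$ is small enough.

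*Part 1.* Split $\{1,\dots,K-1\}$ into sets $F$ and $F'$, each of size at least $K/3\ge2500M$. On $F'$, take $g_a=\varepsilon=|F'|/(8000B)$ and $\sigma_a=0$. Take $\sigma_0=0$. On $F$, take $g_a=1/16$ and $\sigma_a=s:=M^{1/4}/(100\sqrt B)\le1/100$. Theorem 1 applies.

By Lemma 9, with probability at least $3/4$,

$$D(\mathcal A)\ge\frac{Q(F)}{K}\ge\frac{s^2}{300}\ge\gamma .$$

So with probability at least $1/4$, the environment is $\gamma$-faithful and $\sum_t\Delta_{A_t}\ge\varepsilon T/4$. Some $\gamma$-faithful realization therefore has regret at least $\varepsilon T/16$.

*Part 2.* Take $g_a=\varepsilon=(K-1)/(8000B)$ and $\sigma_a=\sigma$ for all $a$. Since $M^{1/4}\le\sqrt K$, both restrictions on $\sigma_a$ hold for small $c$. Theorem 1 gives a $\sigma$-smoothed environment with expected regret at least $\varepsilon T/8$. ∎

## 9. Conclusions

- One policy attains the worst-case frontier up to constants, and matches any fallback policy up to $O(B)$ on every exposed environment.
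- Strict adaptation is possible above a faithfulness threshold and, up to logarithms, above a smoothing threshold. Below either threshold, the whole price remains.
- The thresholds are tight up to logarithms in the worst case over marginals. We do not claim that every unexposed environment is hard.
- We use exact marginals throughout. Approximate marginals, which the conference version of [2] allows, are not covered.
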